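# Estimating the conditional tail index when the covariates depend on past responses: normality outside an exceptional set of thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Stupfler proved that their integrated log-quantile estimator of the conditional tail index is asymptotically normal for independent and identically distributed data. We let each covariate be an arbitrary function of the past, with no stationarity, mixing or Markov assumption. We require that the local sample size $M$ tend to infinity, that the upper tails of the local responses, given the whole past, be close to a common heavy tail, and that the usual weight, second-order and bias conditions hold. The Gaussian approximation then remains valid, to any fixed accuracy, at all thresholds of a polynomial range except for a set of logarithmic length $O(\log\log n)$. At a prescribed threshold, it is valid if the local sample size and tail scale stabilize, and the standardized error is in any case at most $(1+o_P(1))\sqrt{2\log\log M}$. Explicit designs show that the order of the exceptional set, the stability condition on $M$ and the constant 2 cannot be improved.

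**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62L12.

**Keywords:** Heavy-tailed distribution, tail index, predictable covariate, asymptotic normality, Gaussian concentration.

## 1 Introduction

Large insurance claims and financial losses are often modeled by distributions whose survival function is regularly varying with index $-1/\gamma$. The tail index $\gamma>0$ determines how fast high quantiles grow. Its estimation is surveyed in de Haan and Ferreira [14].

When a covariate is recorded, the tail index becomes a function $\gamma(x)$, which can be estimated from the responses whose covariates are near $x$. Gardes and Girard [11] did so for nonrandom covariates, and Daouia et al. [6] for independent random pairs. In the latter setting, Gardes and Stupfler [12] introduced a class of weighted integrals of the empirical conditional log-quantile function. Their main result, Theorem 2 of [12], is the asymptotic normality of these estimators; see also [13].

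Later work has allowed weak dependence. Daouia, Stupfler and Usseglio-Carleve [7] treat stationary $\alpha$-mixing data. Bladt et al. [2] prove normality of the conditional Hill estimator under stationarity, $\beta$-mixing and anti-clustering conditions. Li and Peng [19] estimate a time-varying index for locally stationary series with geometrically decaying dependence. These assumptions exclude many covariates that react to earlier responses, such as an accumulated loss, or an exposure that is revised after large claims. The number of observations near $x$ may then depend strongly on the extremes used by the estimator.

We determine what remains of the theorem of Gardes and Stupfler under arbitrary feedback of this kind. Our model constrains the tail of a response given the past, and asks of the covariates only that the local sample size diverge. Under bias conditions implied by those of [12] in their setting, our main result states that feedback can spoil normality on only $O(\log\log n)$ dyadic scales of thresholds. If the local sample size is polynomial in $n$, the number of available scales is of order $\log n$. We also find the exact worst-case distortion of the limit law, and the exact condition on the law of the local sample size under which a prescribed threshold is safe. To our knowledge these results are new even for the local Hill estimator.

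Several ideas come from earlier work. Stability conditions for random sample sizes and adaptive designs go back to Anscombe [1] and Lai and Wei [17]. Robbins [21] discussed the effect of optional stopping, and Necir [20] proved a law of the iterated logarithm for kernel tail index estimators without covariates. Averaging over a logarithmic scale underlies the almost sure central limit theorem (Brosamler [4]) and the study of the Hill plot by Drees et al. [9]. Russo and Zou [22] bound selection bias by the information in the selection rule. Here we approximate the error by a stationary Gaussian field indexed by the logarithms of the sample size and of the threshold. The design can essentially choose only the first index, and this is not enough to distort the field over a large set of values of the second.

Section 2 gives the model and the estimator, and Section 3 the asymptotic results. Section 4 shows that they are sharp, and Section 5 concludes. Proofs are in the Appendix.

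## 2 Framework

For each $n$, let $(\mathcal F_i)_{0\le i\le n}$ be a filtration. The covariate $X_i$ takes values in a metric space and is $\mathcal F_{i-1}$-measurable. The response $Y_i>0$ is $\mathcal F_i$-measurable. Its distribution function $F_i$ given $\mathcal F_{i-1}$ is assumed continuous, and we put $q_i(\alpha)=F_i^{\leftarrow}(1-\alpha)$. All these objects may depend on $n$. Independent pairs correspond to $\mathcal F_i=\sigma(X_1,Y_1,\dots,X_i,Y_i,X_{i+1})$ and $q_i=q(\cdot|X_i)$.

Fix a point $x$ and nonrandom radii $h_n>0$. Let
$$\mathcal I_n=\{i\le n: X_i\in B(x,h_n)\},\qquad M_n=\#\mathcal I_n,\qquad k_n=M_nu(M_n).$$
Throughout, we assume that $M_n\to\infty$ in probability, and that the $(0,1)$-valued function $u$ is regularly varying at infinity with index $-a$, where $0<a<1$. The target is the index $\gamma=\gamma(x)$ of a reference quantile function $q=q(\cdot|x)$.

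**(M1)** The function $q$ is regularly varying at 0 with index $-\gamma<0$.

The frequency of extremes may also depend on unobserved factors, which are predictable versions of the scedasis of Einmahl et al. [10].

**(M2)** The $C_i$ are $\mathcal F_{i-1}$-measurable variables with values in $(0,b_n]$, where $b_n\ge1$ is nonrandom. With $\Lambda_n=\sum_{i\in\mathcal I_n}C_i$, we have $\log(\Lambda_n/M_n)=O_P(1)$ and $b_nu(M_n)\to0$ in probability.

This condition always holds for $C_i=b_n=1$, in which case $\Lambda_n=M_n$. For a fixed $\delta>0$, the distance between the local tails and the reference tail is measured by
$$\Omega_n=\max_{i\in\mathcal I_n}\ \sup_{M_n^{-1-\delta}\le\alpha\le2k_n/\Lambda_n}\Big(\frac{\alpha\Lambda_n}{k_n}\Big)^{1/4}\Big|\log\frac{q_i(C_i\alpha)}{q(\alpha)}\Big|.$$

Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the responses with indices in $\mathcal I_n$. For real $k\in[1,M_n)$, set
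$$\widehat\gamma_n(k)=\sum_{j=1}^{\lfloor k\rfloor}\frac jk\,\Phi\Big(\frac jk\Big)\log\frac{Y_{(j)}}{Y_{(j+1)}}.$$
By summation by parts, $\widehat\gamma_n(k_n)$ is the estimator (3) of [12], with the same function $\Phi$. Quantities are set to 0 where they are undefined. Our condition on the weights is:

**(A)** The function $\Phi$ is a continuous nonincreasing probability density on $(0,1]$, and $\Phi^{2+\kappa}$ is integrable for some $\kappa>0$.

Two finite constants will appear:
$$\sigma^2=\int_0^1\Phi^2(t)\,dt,\qquad \tau=\int_0^1t^{-1/2}\Phi(t)\,dt.$$
Both integrals already occur in Csörgő et al. [5]. The Hill weight $\Phi=1$ gives $(\sigma^2,\tau)=(1,2)$, and the Zipf weight $\Phi=-\log$ gives $(2,4)$.

## 3 Asymptotic properties

### 3.1 Main results

Let $\varphi_\rho(y)=\int_1^yv^{\rho-1}dv$. We use the second-order condition in its uniform form.

**(M3)** Condition (M1) holds, and there are $\rho\le0$ and a function $A$ tending to 0 at infinity such that, as $\alpha\downarrow0$,
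$$\sup_{y\ge1}y^{-1/4}\Big|\log\frac{q(\alpha/y)}{q(\alpha)}-\gamma\log y-A(1/\alpha)\varphi_\rho(y)\Big|=o(|A(1/\alpha)|).$$
Either $A\equiv0$, or $A$ has ultimately constant sign and $|A|$ is regularly varying with index $\rho$.

This follows from the usual pointwise second-order condition [14, Theorem B.2.18]. The bias condition is
$$\sqrt{k_n}\,A(\Lambda_n/k_n)=O_P(1),\qquad\sqrt{k_n}\,\Omega_n\xrightarrow{P}0.\tag{1}$$
For $0<\theta\le1$, the normalized error at the threshold $\theta k_n$ is
$$Z_n(\theta)=\frac{\sqrt{\theta k_n}}{\gamma}\Big[\widehat\gamma_n(\theta k_n)-\gamma-A\Big(\frac{\Lambda_n}{\theta k_n}\Big)\int_0^1\Phi(t)t^{-\rho}dt\Big].$$

We begin with consistency and a rate.

**Theorem 1.** *Assume (M1), (M2) and (A). If $\Omega_n\to0$ in probability, then $\widehat\gamma_n(k_n)\to\gamma$ in probability. If (M3) and (1) also hold, then*
$$|Z_n(1)|\le(\sigma+o_P(1))\sqrt{2\log\log M_n}.$$

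The next result contains Theorem 2 of [12], as we check in Section 3.2.

**Theorem 2.** *Assume (M2), (M3), (A) and (1). Suppose that $M_n/m_n\to1$ and $\Lambda_n/m_n'\to1$ in probability, for some positive $\mathcal F_0$-measurable variables $m_n,m_n'$. Then $Z_n(1)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

Our main result has no stability assumption. Write $d_K(Z)$ for the Kolmogorov distance between the law of $Z$ and $\mathcal N(0,\sigma^2)$, and $d_2$ for the quadratic Wasserstein distance. The logarithmic length of a Borel set $E\subset(0,1]$ is $|E|_{\log}=\int_Ed\theta/\theta$.

**Theorem 3.** *Assume (M2), (M3), (A) and (1).*

*(i) We have*
$$\int_0^{1-a}d_K\big(Z_n(M_n^{-\xi})\big)\,d\xi\to0.$$

*Let now $1\le m_n^-\le m_n^+$ and $\theta_n\in(0,1)$ be nonrandom and such that, for some $\varepsilon>0$,*
$$P(m_n^-\le M_n\le m_n^+,\ \theta_nk_n\ge M_n^\varepsilon)\to1.$$
*Put $H_n=\log(2+\log(m_n^+/m_n^-))$.*

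*(ii) For every $\eta>0$,*
$$\big|\{\theta\in[\theta_n,1]:d_K(Z_n(\theta))>\eta\}\big|_{\log}=O(H_n).\tag{2}$$
*If $\log(M_n/m_n)=O_P(1)$ for a nonrandom sequence $(m_n)$, the left-hand side is bounded.*

*(iii) Let $E_n\subset[\theta_n,1]$ be nonrandom Borel sets with $|E_n|_{\log}\to\infty$ and $H_n/|E_n|_{\log}\to\ell\in[0,\infty)$. Let $\Theta_n$ be independent of $\mathcal F_n$, with density proportional to $1/\theta$ on $E_n$. Then $(Z_n(\Theta_n))$ is tight, and each of its subsequential limit laws $\nu$ satisfies*
$$d_2\big(\nu,\mathcal N(0,\sigma^2)\big)\le\tau\sqrt{2\ell}.\tag{3}$$
*In particular, $Z_n(\Theta_n)\xrightarrow{d}\mathcal N(0,\sigma^2)$ if $\ell=0$.*

Part (i) says that the Gaussian limit holds in measure with respect to the exponent of the threshold, whatever the covariate process. In (ii) and (iii) one may always take $m_n^-=1$ and $m_n^+=n$, so that $H_n\sim\log\log n$. If $M_n$ exceeds a positive power of $n$ with probability tending to 1, then $\theta_n$ can be a negative power of $n$. The exceptional set (2) is then a fraction $O(\log\log n/\log n)$ of $[\theta_n,1]$ in logarithmic length.

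### 3.2 Discussion of the hypotheses

*Independent pairs.* Assume the hypotheses of Theorem 2 in [12], and take $C_i=b_n=1$. Their condition (A2) implies (A), and its bound on the increments of $t\Phi(t)$ is not needed. Their second-order condition gives (M3) with $A=\Delta(\cdot|x)$, by Potter's bounds. Chebyshev's inequality gives $M_n/EM_n\to1$ in probability. If our $\delta$ is half of theirs, then $\Omega_n\le2^{1/4}\omega$ with probability tending to 1, where $\omega$ is the oscillation in their condition (6). Thus (1) holds, and Theorem 2 gives their limit, with the same bias and variance.

*The bias condition.* Suppose that $q_i=q(\cdot|X_i)$, and that $|\log(q(\alpha|x')/q(\alpha))|\le Kh^\beta\log(1/\alpha)$ for $x'\in B(x,h)$ and $\alpha\le1/2$. With $C_i=1$, the second part of (1) holds if $\sqrt{k_n}h_n^\beta\log M_n\to0$ in probability. The design enters this condition only through the observed count $M_n$.

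Suppose next that $q_i=\varsigma_iq(\cdot|X_i)$, where the volatility $\varsigma_i$ is predictable and lies between two positive constants. The choice $C_i=\varsigma_i^{1/\gamma}$, together with (M3) and Potter's bounds, gives $\Omega_n=O_P(h_n^\beta\log M_n+|A(\Lambda_n/k_n)|)$. No assumption on the dynamics of $(\varsigma_i)$ is therefore needed in Theorems 1 and 3, provided both terms are $o_P(k_n^{-1/2})$.

*The design.* If the covariates and the $C_i$ are exogenous, in the sense that they can be included in $\mathcal F_0$, then Theorem 2 applies with $m_n=M_n$ and $m_n'=\Lambda_n$. If $M_n/m_n$ only converges in law to a positive variable for some nonrandom $m_n$, as is typical of null recurrent covariates [15], then the exceptional set (2) has bounded logarithmic length.

## 4 Least favorable designs

Let the $Y_i$ be independent Pareto variables with $q(\alpha)=\alpha^{-\gamma}$, and let $x'\notin B(x,h_n)$. A *stopping design* sets $X_i=x$ for $i\le M_n$ and $X_i=x'$ afterwards, where $M_n\le n$ is a possibly randomized stopping time of $(Y_i)$. Here $C_i=b_n=1$, $A\equiv0$ and $\Omega_n=0$, so that (M2), (M3) and (1) hold.

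**Theorem 4.** *Assume (A).*

*(i) Let $\pi_n$ be laws on $\{1,\dots,n\}$ with $\pi_n(\{1,\dots,m\})\to0$ for every $m$. The convergence $Z_n(1)\xrightarrow{d}\mathcal N(0,\sigma^2)$ holds for all stopping designs in which $M_n$ has law $\pi_n$ if and only if, under these laws, $M_n/m_n\to1$ in probability for some nonrandom $(m_n)$.*

*(ii) For every $\ell>0$ there is a stopping design with $\sqrt n\le M_n\le n$ such that, for $E_n=[(\log n)^{-1/\ell},1]$,*
$$Z_n(\Theta_n)\xrightarrow{d}\mathcal N(\tau\sqrt{2\ell},\sigma^2).$$
*Thus equality is attained in (3). For every $\eta<1/2$, there is such a design for which the set in (2), with $\theta_n=\min E_n$, has logarithmic length of exact order $\log\log n$.*

*(iii) There is a stopping design with $\sqrt n\le M_n\le n$ such that $Z_n(1)/\sqrt{2\log\log M_n}\to\sigma$ in probability.*

At a prescribed threshold, normal quantiles must therefore be replaced by larger critical values. The next result, which is of Darling–Erdős type [8], gives the exact ones. For $0<\varepsilon<1$, put $R_n=(1-\varepsilon)\log n$, $\chi=(1+a\Phi(1)^2/\sigma^2)/2$ and
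$$z_n(y)=\sqrt{2\log R_n}+\frac{y+\frac12\log\log R_n+\log(\chi/\sqrt\pi)}{\sqrt{2\log R_n}}.$$

**Proposition 1.** *Assume (M3) and (A), with $C_i=b_n=1$ and $u(z)=z^{-a}$ for $z>1$. Suppose that $P(M_n\ge n^\varepsilon)\to1$ and $\sqrt{k_n\log\log n}\,(\Omega_n+|A(M_n/k_n)|)\to0$ in probability. Then, for every real $y$,*
$$\limsup_{n\to\infty}P(Z_n(1)>\sigma z_n(y))\le1-\exp(-e^{-y}),$$
*and the same holds for $-Z_n(1)$. For each $y$, there is a stopping design with $M_n\ge n^\varepsilon$ for which the probability converges to this bound.*

## 5 Concluding remarks

Under our tail and bias conditions, feedback can destroy the asymptotic normality of the integrated log-quantile estimator at any given threshold, but only at a small proportion of thresholds at once. The exceptional set depends on the design, and Theorem 3 does not locate it. Valid inference is obtained either by randomizing the threshold or by using Proposition 1.

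Our model concerns the tail given the whole past. It does not contain the mixing models of [2, 7, 19], which do not condition on the past. The results are asymptotic, and we have not studied their finite-sample accuracy.

## Appendix

### A.1 Auxiliary results

We use three published results.

**(F1)** (Komlós–Major–Tusnády [16].) Let $(V_j)$ be independent standard uniform variables and $a_m(v)=\sum_{j\le m}\mathbb I\{V_j\le v\}-mv$. After adjoining independent randomness, there is a Brownian sheet $W_0$ such that, almost surely,
$$\sup_{0\le v\le1}|a_m(v)-W_0(m,v)+vW_0(m,1)|=O(\log^2m).$$

**(F2)** (Gaussian concentration [3, Chapter 4].) Let $G$ be a centered Gaussian element of a separable Banach space. If $F$ is continuous and $K$-Lipschitz along the Cameron–Martin space, then $P(F(G)>EF(G)+z)\le e^{-z^2/(2K^2)}$ for $z>0$. A continuous linear functional has this Lipschitz property with $K$ equal to its standard deviation.

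**(F3)** (Pickands' theorem [18, Theorem 12.3.5].) Consider a continuous stationary standard Gaussian process whose correlation is $1-\chi|t|+o(t)$ at 0, less than 1 elsewhere, and $o(1/\log t)$ at infinity. The probability that its maximum over $[0,R_n]$ is at most $z_n(y)$ tends to $\exp(-e^{-y})$.

Write $\Phi(t)=\mu([t,1])$ for a measure $\mu$ on $(0,1]$, so that $\int t\,\mu(dt)=1$. By (A), $\Phi(t)=O(t^{-1/(2+\kappa)})$. We may thus fix $p\in(1/4,1/2)$ with $\int t^p\mu(dt)<\infty$. Let $w(t)=t\Phi(t)$, with $w(0)=0$. Its total variation satisfies
$$\int_0^t|dw|\le2\int_0^t\Phi\le2\sigma\sqrt t.\tag{4}$$

For a Brownian sheet $W$, define
$$G(t,s)=e^{-(t+s)/2}\int W(e^t,ze^s)\,\mu(dz),\qquad(t,s)\in\mathbb R^2.$$
Since $W$ is locally $p$-Hölder and vanishes on the axes, $G$ is continuous. Let $g(y)=e^{-y/2}\Phi(e^{-y})\mathbb I\{y\ge0\}$. Fubini's theorem gives
$$EG(t,s)G(t',s')=e^{-|t-t'|/2}c(s-s'),\qquad c(s)=\int g(y)g(y+s)\,dy.\tag{5}$$
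Hence $G$ is stationary, $c\ge0$, $c(0)=\sigma^2$ and $\int_{\mathbb R}c=\tau^2$.

The first lemma is a version of Doob's optional skipping argument. For $i\le n$, put $U_i=1-F_i(Y_i)$ and $p_i=\mathbb I\{i\in\mathcal I_n\}C_i/b_n$. Then $U_i$ is uniform and independent of $\mathcal F_{i-1}$, and $Y_i=q_i(U_i)$ almost surely. For $i>n$, put $p_i=1$, take new independent uniform variables $U_i$, and extend the filtration accordingly. Call $i$ *selected* if $U_i\le p_i$. Let $V_j$ be the value of $U_i/p_i$ at the $j$th selected index, and let $N_n$ be the number of selected indices $i\le n$.

**Lemma 1.** *Under (M2), the $V_j$ are independent standard uniform variables, independent of $\mathcal F_0$. Moreover $b_nN_n/\Lambda_n\to1$ and $k_n/N_n\to0$ in probability.*

**Proof.** Let $B\in\sigma(\mathcal F_0,V_1,\dots,V_{j-1})$. The intersection of $B$ with the event that exactly $j-1$ indices are selected before $i$ belongs to $\mathcal F_{i-1}$. For bounded measurable $f$,
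$$E[f(U_i/p_i)\mathbb I\{U_i\le p_i\}\mid\mathcal F_{i-1}]=p_i\int_0^1f.$$
Summing over $i$ and comparing with the case $f=1$ gives $E[f(V_j)\mathbb I_B]=P(B)\int_0^1f$. This is the first claim.

Let $P_i=p_1+\dots+p_i$. By (M2), $P_n/k_n=\Lambda_n/(b_nk_n)\to\infty$ in probability. For $L>0$, consider the martingale
$$Q_j=\sum_{i\le j}\frac{\mathbb I\{U_i\le p_i\}-p_i}{L+P_i}.$$
It satisfies $EQ_n^2\le E\sum_ip_i/(L+P_i)^2\le1/L$. Summation by parts gives $|N_n-P_n|\le2(L+P_n)\max_{j\le n}|Q_j|$. Apply Doob's inequality, let $n\to\infty$, and then let $L\to\infty$. This yields $N_n/P_n\to1$ in probability. ∎

Let $V_{1:m}<\dots<V_{m:m}$ be the order statistics of $V_1,\dots,V_m$. Put
$$w_{j,k}=w(j/k)-w((j-1)/k),\qquad\Gamma_{m,k}(f)=\sum_{j\le k}w_{j,k}\,f\big(V_{\lfloor k\rfloor+1:m}/V_{j:m}\big).$$

**Lemma 2.** *Assume (A), and let $(V_j)$ be independent standard uniform variables. After adjoining independent randomness, there is a copy of $G$ with the following properties. For every $\varepsilon>0$ there is $c_0>0$ such that, almost surely as $m\to\infty$, uniformly in $m^\varepsilon\le k\le m/2$:*

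*(i) $V_{1:m}\ge1/(m\log^2m)$ eventually, $mV_{\lfloor k\rfloor+1:m}/k\to1$, and*
$$\sum_{j\le k}|w_{j,k}|\big(V_{\lfloor k\rfloor+1:m}/V_{j:m}\big)^{1/4}=O(1);$$

*(ii) $\Gamma_{m,k}(\varphi_\rho)\to\int_0^1\Phi(t)t^{-\rho}dt$ for each $\rho\le0$;*

*(iii) $\sqrt k\,(\Gamma_{m,k}(\log)-1)=G(\log m,\log(k/m))+O(m^{-c_0})$.*

**Proof.** All bounds in this proof hold almost surely. The bound on $V_{1:m}$ follows from the Borel–Cantelli lemma applied to the events $\{V_m<1/(m\log^2m)\}$. Bernstein's inequality on the grid $\{i/m\}$, a union bound and monotonicity give, uniformly in $v,v'\in[0,1]$,
$$|a_m(v)-a_m(v')|=O\big((1+m|v-v'|)^{1/2}\log m\big).\tag{6}$$
Taking $v=V_{j:m}$ and $v'=0$ gives, uniformly in $j$,
$$|mV_{j:m}-j|=O(\sqrt j\log^2m).\tag{7}$$
Put $J=\log^6m$. Then $mV_{j:m}/j\to1$ uniformly in $j>J$.

By (4), the terms with $j\le J$ contribute $O((J/k)^{1/2}(k\log^2m)^{1/4})=o(1)$ to the sum in (i). For $0<\eta\le1$, the terms with $J<j\le\eta k$ contribute at most $2\int_0^\eta t^{-1/4}|dw|=O(\eta^{1/4})$. This proves (i).

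Since $0\le\varphi_\rho(y)\le4y^{1/4}$ for $y\ge1$, the same bounds control the terms with $j\le\eta k$ in $\Gamma_{m,k}(\varphi_\rho)$. Up to $o(1)$, the remaining terms form a Riemann–Stieltjes sum. Letting $\eta\downarrow0$ shows that the limit is $\int_0^1\varphi_\rho(1/t)\,dw(t)$, and integration by parts gives (ii).

To prove (iii), define
$$T_m(y)=\sum_{j\le y}j\log\frac{V_{j+1:m}}{V_{j:m}},\qquad D_m(v)=\int_0^v\frac{a_m(z)}z\,dz-a_m(v).$$
We have $D_m(v)=\sum_{j\le m}(\log(v/V_j)-1)\mathbb I\{V_j\le v\}$. Summation by parts therefore gives
$$k\Gamma_{m,k}(\log)=\int T_m(kt)\,\mu(dt),\qquad T_m(y)=D_m(V_{\lfloor y\rfloor+1:m})+\lfloor y\rfloor+1.\tag{8}$$
With $W_0$ as in (F1), use the classical transform
$$W(m,v)=\int_0^vW_0(m,z)\frac{dz}z-W_0(m,v).$$
This is again a Brownian sheet, because $\int_0^v(\log(v/z)-1)(\log(v'/z)-1)\,dz=v$ for $v\le v'$. Define $G$ from this sheet.

The transform annihilates functions that are linear in $v$. Hence (F1) gives
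$$\sup_{m^{-4}\le v\le1}|D_m(v)-W(m,v)|=O(\log^3m).\tag{9}$$
Indeed, the integrals over $(0,m^{-4})$ are negligible. On that interval $a_m(z)=-mz$ eventually, and $\int_0^{m^{-4}}|W_0(m,z)-zW_0(m,1)|\,dz/z$ has expectation at most $2m^{-3/2}$, which is summable.

We claim that, uniformly in $0<y\le m/2$,
$$|T_m(y)-y-W(m,y/m)|=O(y^p\log^7m).\tag{10}$$
For $y>J$, (6) and (7) give $D_m(V_{\lfloor y\rfloor+1:m})-D_m(y/m)=O(y^{1/4}\log^3m)$. Then (10) follows from (8) and (9).

For $y\le J$, the bound on $V_{1:m}$ gives $T_m(y)=O(y\log m)$. Also, $y\mapsto W(m,y/m)$ is a standard Brownian motion, whose $p$-Hölder norm on $[0,1]$ has Gaussian tails. Scaling and the Borel–Cantelli lemma give $\sup_{y\le J}y^{-p}|W(m,y/m)|=O(J\log m)$. This proves (10) in this range too.

Finally, put $y=kt$ in (10), integrate with respect to $\mu$ and divide by $\sqrt k$. The resulting error is $O(k^{p-1/2}\log^7m)$, which proves (iii). ∎

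Apply Lemma 2 to the sequence of Lemma 1, and call the resulting field $G_n$. It is independent of $\mathcal F_0$. Put $t_n=\log N_n$ and $s_n=\log(k_n/N_n)$.

**Lemma 3.** *Assume (M2), (M3) and (A), and let $\varepsilon>0$. Uniformly in $\theta\le1$ such that $\theta k_n\ge M_n^\varepsilon$,*
$$Z_n(\theta)=G_n(t_n,s_n+\log\theta)+O_P\big(N_n^{-c_0}+\sqrt{k_n}\,\Omega_n\big)+o_P\big(\sqrt{k_n}\,|A(\Lambda_n/k_n)|\big).$$

**Proof.** The joint law of $(V_j)$ and $G_n$ does not depend on $n$, and the statements of Lemma 2 are almost sure. They therefore hold in probability at any random index tending to infinity in probability, however it depends on $(V_j)$. We use them at $m=N_n\le M_n$ and $k=\theta k_n$.

Put $\alpha_j=V_{j:N_n}/b_n$. This is the $j$th smallest of the $U_i/C_i$, $i\in\mathcal I_n$. By Lemmas 1 and 2, with probability tending to 1, all the $\alpha_j$ with $j\le k_n+1$ lie in $[M_n^{-1-\delta},2k_n/\Lambda_n]$. Moreover, $\alpha_*:=\alpha_{\lfloor k\rfloor+1}=(1+o_P(1))k/\Lambda_n$ uniformly in $\theta$.

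At least $j$ indices of $\mathcal I_n$ satisfy $U_i\le C_i\alpha_j$, and at most $j-1$ satisfy the strict inequality. Since each $q_i$ is nonincreasing,
$$\min_{i\in\mathcal I_n}q_i(C_i\alpha_j)\le Y_{(j)}\le\max_{i\in\mathcal I_n}q_i(C_i\alpha_j).$$
Hence $|\log Y_{(j)}-\log q(\alpha_j)|\le\Omega_n(k_n/(\Lambda_n\alpha_j))^{1/4}$. Summation by parts and Lemma 2(i) now give
$$\widehat\gamma_n(k)=\sum_{j\le k}w_{j,k}\log\frac{q(\alpha_j)}{q(\alpha_*)}+O_P(\theta^{-1/4}\Omega_n).\tag{11}$$
Condition (M3) has not been used so far. Apply it with $\alpha=\alpha_*$ and $y=\alpha_*/\alpha_j$. By Lemma 2(i)–(ii) and the regular variation of $|A|$, the sum in (11) equals
$$\gamma\,\Gamma_{N_n,k}(\log)+A(\Lambda_n/k)\Big(\int_0^1\Phi(t)t^{-\rho}dt+o_P(1)\Big).$$
Potter's bounds give $|A(\Lambda_n/k)|\le2\theta^{-1/4}|A(\Lambda_n/k_n)|$ for all $\theta\le1$, with probability tending to 1. Multiply by $\sqrt k/\gamma$ and apply Lemma 2(iii). ∎

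The last lemma controls the field along sets of thresholds. Let $S\subset\mathbb R$ be a bounded Borel set of positive Lebesgue measure. Denote by $\nu_S(t,s)$ the image of the uniform law on $S$ under $y\mapsto G(t,s+y)$, and put
$$\Delta_S(t,s)=d_2\big(\nu_S(t,s),\mathcal N(0,\sigma^2)\big).$$

**Lemma 4.** *For every $D>0$ there is a function $e_D$, tending to 0 at infinity, with the following property. Let $Q$ be a square of side $D$, let $r\ge1$, and let $S\subset[-r,0]$ be a Borel set of measure $L>0$. Then, for $z>0$,*
$$P\Big(\sup_{(t,s)\in Q}\ \sup_{1\le\lambda\le1+1/r}\Delta_{\lambda S}(t,s)>e_D(L)+z\Big)\le\exp\Big(-\frac{Lz^2}{2\tau^2}\Big).$$

**Proof.** Call the supremum $\Delta^*$. Adding a continuous function $f$ to $G$ changes $\Delta_S(t,s)$ by at most
$$\Big(\frac1L\int_Sf(t,s+y)^2dy\Big)^{1/2}=\sup_{\|\psi\|_2\le1}\frac1{\sqrt L}\int_S\psi(y)f(t,s+y)\,dy.$$
By (5) and Young's inequality, each linear functional on the right, applied to $G$, has variance at most $\|c\|_1/L=\tau^2/L$. The same bound holds for $\lambda S$, whose measure is at least $L$. Thus $\Delta^*$ is $(\tau/\sqrt L)$-Lipschitz along the Cameron–Martin space. By (F2), it suffices to show that $E\Delta^*\to0$ along every sequence of $(Q,r,S)$ with $L\to\infty$.

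First fix $(t,s)$. Let $f$ be bounded and continuous, or let $f(v)=v^2$. For an identically distributed Gaussian pair $(\zeta,\zeta')$ with correlation $\varrho$, the Hermite expansion gives $|\mathrm{Cov}(f(\zeta),f(\zeta'))|\le|\varrho|\,\mathrm{Var}f(\zeta)$. Therefore
$$\mathrm{Var}\Big(\int f\,d\nu_S(t,s)\Big)\le\frac{\tau^2}{\sigma^2L}\,\mathrm{Var}f(G(0,0)).$$
So $\nu_S(t,s)$ converges weakly to $\mathcal N(0,\sigma^2)$ in probability, together with its second moment. Equivalently, $\Delta_S(t,s)\to0$ in probability. Since $E\Delta_S^2(t,s)\le4\sigma^2$, the convergence also holds in mean. The same applies to each $\lambda S$.

Now take an $\eta$-net for the parameter $(t,s,r(\lambda-1))\in Q\times[0,1]$, of a size depending only on $D$ and $\eta$. Let $Q'$ be the closed 1-neighborhood of $Q$. Let $\omega_\eta(y)$ be the modulus of continuity of $G$ on $Q'+(0,y)$ at distance $3\eta$. Moving to the nearest point of the net changes $\Delta_{\lambda S}(t,s)$ by at most $(L^{-1}\int_S\omega_\eta^2)^{1/2}$. By stationarity,
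$$\limsup E\Delta^*\le\big(E\omega_\eta(0)^2\big)^{1/2}.$$
The right-hand side depends only on $D$ and $\eta$. It tends to 0 with $\eta$, because $G$ is continuous and its supremum on a compact set is square integrable. ∎

### A.2 Proofs of the main results

Let $Q_{n,r}$ be the square of side $D$ centered at $(r-\log b_n,\log(b_nu(e^r)))$. By (M2), Lemma 1 and the regular variation of $u$,
$$\lim_{D\to\infty}\limsup_{n\to\infty}P\big((t_n,s_n)\notin Q_{n,\lfloor\log M_n\rfloor}\big)=0.\tag{12}$$

**Proof of Theorem 1.** Under (M1), Potter's bounds give
$$\sup_{y\ge1}y^{-1/4}\big|\log(q(\alpha/y)/q(\alpha))-\gamma\log y\big|\to0\quad\text{as }\alpha\downarrow0.$$
Consistency follows from (11) with $\theta=1$ and from Lemma 2(i)–(ii) with $\rho=0$.

For the second statement, (F2) gives $P(\sup_{Q_{n,r}}|G_n|>K_D+z)\le e^{-z^2/(2\sigma^2)}$, where $K_D$ does not depend on $n$ or $r$. Take $z=(1+\eta)\sigma\sqrt{2\log r}$ with $\eta>0$. The resulting bounds are summable in $r$. Since $M_n\to\infty$ in probability, (12) and Lemma 3 complete the proof. ∎

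**Proof of Theorem 2.** Put $t_n^0=\log(m_n'/b_n)$ and $s_n^0=\log(b_nm_nu(m_n)/m_n')$. These variables are independent of $G_n$, so $G_n(t_n^0+\cdot,s_n^0+\cdot)$ has the law of $G$. By Lemma 1 and regular variation, $(t_n-t_n^0,s_n-s_n^0)\to0$ in probability. Lemma 3 and the continuity of $G$ give $Z_n(1)=G_n(t_n^0,s_n^0)+o_P(1)$. The leading term has law $\mathcal N(0,\sigma^2)$. ∎

**Proof of Theorem 3.** All randomizations below are taken independent of $(\mathcal F_n,G_n)$, and $\Delta$ is computed from $G_n$.

We start with (iii). Let $S_n=\log E_n$, which has measure $L_n=|E_n|_{\log}$, and fix $z'>z>\tau\sqrt{2\ell}$. On the event $\{m_n^-\le M_n\le m_n^+\}$, the integer $\lfloor\log M_n\rfloor$ takes at most $e^{H_n}$ values. We have
$$\exp\big(H_n-L_nz^2/(2\tau^2)\big)\to0.$$
Lemma 4, a union bound and (12) therefore give
$$P\big(\Delta_{S_n}(t_n,s_n)\le z'\big)\to1.\tag{13}$$
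Given $\mathcal F_n$ and $G_n$, the law of $G_n(t_n,s_n+\log\Theta_n)$ is $\nu_{S_n}(t_n,s_n)$. By the convexity of $d_2^2$, its law given the event in (13) is within $z'$ of $\mathcal N(0,\sigma^2)$. Closed $d_2$-balls are tight and weakly closed. By Lemma 3, $(Z_n(\Theta_n))$ is thus tight and its limit laws lie in this ball. Letting $z'\downarrow\tau\sqrt{2\ell}$ proves (iii).

For the other two parts, note that for every $\eta>0$ there is a finite set $\mathcal G_\eta\subset\mathbb R$ with the following property. If $d_K(Z)>\eta$, then the distribution function of $Z$ differs from that of $\mathcal N(0,\sigma^2)$ by more than $\eta/2$ at some point of $\mathcal G_\eta$.

Suppose that (2) fails. Split the exceptional set according to this point and to the sign of the difference. Along a subsequence, we obtain sets $E_n$ with $|E_n|_{\log}/H_n\to\infty$ on which the point and the sign are fixed. Averaging over $E_n$ gives $d_K(Z_n(\Theta_n))\ge\eta/2$. As $H_n\ge\log2$, this contradicts (iii) with $\ell=0$.

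If $\log(M_n/m_n)=O_P(1)$, the bounds $m_n^\pm$ can be chosen so that $H_n\to\infty$ arbitrarily slowly. A sequence that is $O(H_n)$ for all these choices is bounded. This proves (ii).

Suppose finally that (i) fails. The same splitting gives $\eta>0$, $\xi_0<1-a$ and, along a subsequence, sets $B_n\subset(0,\xi_0)$ of measure at least $\eta$ such that
$$d_K\big(Z_n(M_n^{-\xi_n})\big)\ge\eta\quad\text{for }\xi_n\text{ uniform on }B_n.\tag{14}$$
On $\{\lfloor\log M_n\rfloor=r\}$, the variable $-\xi_n\log M_n$ is conditionally uniform on $\lambda S$, where $S=-rB_n$ and $\lambda=(\log M_n)/r\in[1,1+1/r]$. The set $S$ has measure at least $\eta r$. For every $z>0$, the bounds $\exp(-\eta rz^2/(2\tau^2))$ of Lemma 4 are summable in $r$. Since $M_n\to\infty$ in probability, (12) gives
$$\Delta_{-(\log M_n)B_n}(t_n,s_n)\xrightarrow{P}0.$$
Lemma 3 applies with $\varepsilon<1-a-\xi_0$. As in the proof of (iii), it follows that $Z_n(M_n^{-\xi_n})\xrightarrow{d}\mathcal N(0,\sigma^2)$. This contradicts (14). ∎

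**Proof of Theorem 4.** Extend $(Y_j)$ to an infinite independent Pareto sequence, and apply Lemma 2 to $V_j=Y_j^{-1/\gamma}$. Put $\widetilde Z_m(\theta)=\sqrt k\,(\Gamma_{m,k}(\log)-1)$ with $k=\theta mu(m)$. This is a function of $Y_1,\dots,Y_m$, and $Z_n(\theta)=\widetilde Z_{M_n}(\theta)$ for every stopping design. Uniformly in the range of Lemma 2,
$$\widetilde Z_m(\theta)=G(\log m,\log u(m)+\log\theta)+O(m^{-c_0})\quad\text{almost surely}.\tag{15}$$

(i) Sufficiency follows from Theorem 2. For necessity, suppose that no sequence $(m_n)$ as in the statement exists, and let $m_n$ be a median of $\pi_n$. For some $\eta\in(0,1/2)$, along a subsequence, $\pi_n\{m:|\log(m/m_n)|>\eta\}\ge2\eta$. We may therefore write
$$\pi_n=\eta\pi_n'+\eta\pi_n''+(1-2\eta)\pi_n''',$$
where every point in the support of $\pi_n''$ is at least $e^\eta$ times every point in the support of $\pi_n'$.

Draw $M',M'',M'''$ from these three laws, independently of the responses. With probability $1-2\eta$, set $M_n=M'''$. Otherwise, stop at $M'$ if $\widetilde Z_{M'}(1)$ exceeds its conditional median given $M'$, and stop at $M''$ if it does not. Ties are randomized so that each decision has conditional probability $1/2$. Then $M_n$ is a stopping time with law $\pi_n$.

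By (15), these medians tend to 0 in probability. By (5) and (15), the pair $(\widetilde Z_{M'}(1),\widetilde Z_{M''}(1))$ is within $o_P(1)$ of a pair which, given $(M',M'')$, is centered Gaussian with variances $\sigma^2$ and correlation $\varrho\le e^{-\eta/2}$. Such a pair has signs $(-,+)$ with probability $\arccos(\varrho)/(2\pi)$. Along the subsequence, it follows that
$$\liminf P(Z_n(1)>0)\ge\frac12+\frac\eta\pi\arccos(e^{-\eta/2})>\frac12.$$

For (ii) and (iii) we use the following observation. Let $\zeta_m$, $\sqrt n\le m\le n$, be jointly Gaussian, centered, with common variance $v_n$ and correlations at most $\sqrt{m/m'}$ for $m<m'$. Then
$$\max_m\zeta_m\ge(1-o_P(1))\sqrt{2v_n\log\log n}.\tag{16}$$
To see this, restrict $m$ to the powers of an integer $D\ge2$. This leaves about $\log n/(2\log D)$ variables, with correlations at most $D^{-1/2}$. Slepian's comparison with equicorrelated variables gives (16) up to the factor $(1-D^{-1/2})^{1/2}$, and $D$ is arbitrary.

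(ii) Put $L_n=\ell^{-1}\log\log n$, $S_n=[-L_n,0]$ and
$$\zeta_m=\frac1{L_n}\int_{S_n}G(\log m,\log u(m)+y)\,dy.$$
By (5), these variables satisfy the assumptions of (16), with $v_n\sim\tau^2/L_n$. In view of (15), there are nonrandom $\eta_n\to0$ such that, with probability tending to 1, some integer $m\in[\sqrt n,n]$ satisfies
$$\frac1{L_n}\int_{S_n}\widetilde Z_m(e^y)\,dy\ge\tau\sqrt{2\ell}-\eta_n.$$
Let $M_n$ be the first such $m$, or $n$ if there is none.

Put $\nu_n=\nu_{S_n}(\log M_n,\log u(M_n))$. Its mean $\bar\nu_n$ is at least $\tau\sqrt{2\ell}-o_P(1)$. On the other hand, the union bound leading to (13) gives
$$\bar\nu_n^2+d_2^2\big(\nu_n,\mathcal N(\bar\nu_n,\sigma^2)\big)=d_2^2\big(\nu_n,\mathcal N(0,\sigma^2)\big)\le2\ell\tau^2+o_P(1).$$
Hence $\nu_n\to\mathcal N(\tau\sqrt{2\ell},\sigma^2)$ in probability, and (15) gives the stated limit of $Z_n(\Theta_n)$.

Given $\eta<1/2$, choose $\ell$ so large that $\eta'=\lim[1/2-P(Z_n(\Theta_n)\le0)]$ exceeds $\eta$. Then $d_K(Z_n(\theta))>\eta$ on a subset of $E_n$ of logarithmic length at least $(\eta'-\eta-o(1))L_n$. The matching upper bound is (2).

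(iii) Apply (16) to $\zeta_m=G(\log m,\log u(m))$. Stop at the first $m\ge\sqrt n$ such that $\widetilde Z_m(1)\ge(1-\eta_n)\sigma\sqrt{2\log\log n}$, or at $n$ if this has not occurred. If $\eta_n\to0$ slowly enough, the level is reached with probability tending to 1. Theorem 1 gives the matching upper bound. ∎

**Proof of Proposition 1.** On $[0,\infty)$, the function $g$ is uniformly continuous and has bounded variation. Hence $\int_0^\infty(g(y+s)-g(y))^2dy=o(s)$ as $s\downarrow0$. Taking its jump at 0 into account,
$$\sigma^2-c(s)=\frac12\int_{\mathbb R}(g(y+s)-g(y))^2dy=\frac12\Phi(1)^2|s|+o(s).$$
The stationary process $t\mapsto G(t,-at)/\sigma$ thus has correlation $e^{-|t|/2}c(at)/\sigma^2=1-\chi|t|+o(t)$. This correlation is at most $e^{-|t|/2}$, so (F3) applies on $[\varepsilon\log n,\log n]$.

Here $N_n=M_n$, and Lemma 3 gives
$$Z_n(1)=G_n(\log M_n,-a\log M_n)+o_P\big((\log\log n)^{-1/2}\big).$$
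Bounding the leading term by its maximum over $[\varepsilon\log n,\log n]$ proves the inequality. The same argument applies to $-G_n$.

For equality, stop at the first integer $m\ge n^\varepsilon$ such that $\widetilde Z_m(1)>\sigma z_n(y)$, or at $n$ if this has not occurred. Then $Z_n(1)>\sigma z_n(y)$ if and only if $\max_{n^\varepsilon\le m\le n}\widetilde Z_m(1)>\sigma z_n(y)$. By Kolmogorov's continuity criterion, the $1/3$-Hölder constant of $t\mapsto G(t,-at)$ on a unit interval is integrable. Replacing $[\varepsilon\log n,\log n]$ by the grid $\{\log m\}$ therefore changes the maximum of this process by $O_P(n^{-\varepsilon/3}\log n)$. The result follows from (15) and (F3). ∎
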